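# Why Staying Close to the Pretrained Weights Causes Forgetting and How Self-Distillation Avoids It

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning a language model on new facts damages facts it already knew. In experiments, penalties on weight movement help little, while self-distillation removes most of the damage. We prove such a separation in a softmax associative memory. First, we determine the asymptotically exact length of the shortest update that learns the new facts and retains stored facts of a given strength. Every shorter update that learns the new facts loses at least half of those stored facts, however it was computed. For keys with covariance spectrum $i^{-\alpha}$, the shortest learning updates raise the strength needed for recall from $1$ to at least $\sqrt\alpha$, regardless of dimension. Second, we show that $\ell_2$ regularization suffers this loss at every penalty strength that permits learning, and that early stopping also cannot prevent forgetting. Third, we prove that self-distillation on the new facts alone learns all of them and retains stored facts of every strength above $1$. It does so by moving the weights much farther than learning requires.

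## 1 Introduction

Supervised fine-tuning (SFT) on unfamiliar facts makes a model fail on questions it used to answer (Gekhman et al., 2024). Kaplan et al. (2026) trace this to overlap between the representations of new and stored entities. They also report a large gap between remedies. Weight-space methods leave held-out accuracy between 0.78 and 0.84, whereas self-distillation keeps it at 0.91.

Their associative-memory account is first order in the learning rate and does not analyze either remedy. Its informal explanation is that a weight norm is indifferent to overlap, while a KL penalty acts on the logits. But the KL penalty is never evaluated on the held-out facts. Whether current inputs can protect old ones is a standing question about Learning without Forgetting (Li and Hoiem, 2017; van de Ven et al., 2024). It is also unclear whether a better tuned weight penalty would close the gap.

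We find that the weight norm actively favors interference. The cheapest way to raise a logit is to write along directions where keys have high variance, and stored keys read from these same directions. Avoiding them requires a longer update.

We make three contributions. (1) We determine the exact frontier between update length and retention, over all updates (§3). (2) We prove that $\ell_2$ regularization, well-conditioned quadratic penalties and early-stopped gradient descent all forget once they learn (§4). (3) We prove that self-distillation retains stored facts without any old data. For power-law keys, its drift is of optimal order among updates built from the new keys (§5).

## 2 Fine-Tuning Writes New Facts into an Existing Memory

### 2.1 Preliminary: Stored Facts and New Facts

There are $K$ answers. A memory $W\in\mathbb R^{K\times d}$ maps a key $k$ to logits $Wk$ and returns the answer with the largest logit. This is the model of Kaplan et al. with orthonormal unembeddings. Keys have the form $k=\Sigma^{1/2}z$, where $\Sigma$ has eigenvalues $\mu_1\ge\dots\ge\mu_d>0$. We call $z$ the whitened key and write $\ell=\sqrt{2\log K}$.

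**Stored facts.** Row $y$ of the pretrained memory $W_0$ is $\sigma\Sigma^{-1/2}o_y$, with independent $o_y\sim N(0,I/d)$ and $\sigma\ge\ell$. A stored fact of *strength* $t$ has a uniform answer $b$ and whitened key
$$z=t\ell\,o_b+g,\qquad g\sim N(0,I).$$
Its correct logit is about $t\ell\sigma$, and its largest rival is about $\ell\sigma$. Facts of strength $t>1$ are therefore known before fine-tuning. The condition $\sigma\ge\ell$ includes the calibrated scale $\sigma=t\ell$.

This is the distribution produced by whitened Hebbian storage. Store $n_0$ Gaussian keys per answer, and let $o_y$ be the sum of their whitened versions divided by $\sqrt{n_0d}$. Given $W_0$, each stored key has the law above, up to a positive factor, with $t^2=d/((n_0-1)\ell^2)$. Unequal storage weights give unequal strengths.

**New facts.** There are $M=nK$ new facts $(k_j,a_j)$, with $n$ per answer. Their whitened keys $z_j\sim N(0,I)$ are independent of each other and of $W_0$. We let $K\to\infty$ with
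$$K^{\gamma}\le n\le K^{1/\gamma},\qquad d\ge MK,$$
for a fixed $\gamma\in(0,1]$. The new facts thus need a vanishing share of the capacity. "With high probability" (w.h.p.) refers to $W_0$ and the new keys.

**Updates.** Fine-tuning returns $W_0+\delta$. The *length* of the update is $|\delta|=\|\delta\|_{\rm Frob}/\sqrt K$. The update *learns* if it misses at most a fraction $(\log K)^{-2}$ of the new facts.

Let $\mathrm{Err}_t(\delta)$ be the probability, over $(b,g)$, of missing a stored fact of strength $t$. In the Hebbian store, this is the expected fraction of such facts missed after any update computed from $W_0$, $\Sigma$ and the new facts.

### 2.2 Measuring Overlap

For $\kappa>0$ define
$$F=\Sigma(\Sigma+\kappa I)^{-1},\quad d_1=\operatorname{tr}F,\quad d_2=\operatorname{tr}F^2,\quad D=n\ell^2,\quad \theta=\frac{Dd_2}{d_1^2}.$$
Let $\kappa_*$ solve $d_1=D$, and put
$$t_*=\Big(1-\frac{d_2(\kappa_*)}{D}\Big)^{-1/2},\qquad L_*=\frac{\sigma}{\sqrt{\kappa_*}}.$$
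We use two conditions, with a fixed $c_0>0$.

- **(A)** $c_0\le d_2/d_1\le1-c_0$ whenever $D\le d_1\le D\log K$.
- **(B)** $\mu_{4M}\ge c_0\,\mu_{\lfloor M/4\rfloor}$.

Both hold for *power-law keys*, $\mu_i=i^{-\alpha}$ with fixed $\alpha>1$. Indeed, comparison with an integral gives $d_1\sim c_\alpha\kappa^{-1/\alpha}$ and $d_2/d_1\to1-1/\alpha$. In particular $t_*\to\sqrt\alpha$.

## 3 Short Updates Cannot Both Learn and Retain

For $t\ge t_*$ let $\kappa_t=\kappa_*$. For $1<t<t_*$ let $\kappa_t$ be the largest $\kappa<\kappa_*$ with $\theta=1-t^{-2}$. It exists because $\theta\le D/d_1$. Define
$$L(t)^2=\frac{\sigma^2D\,(d_1-d_2)}{\kappa\,d_1^2\,(1-\theta)}\quad\text{at }\kappa=\kappa_t .$$
Then $L(t)=L_*$ for $t\ge t_*$.

**Theorem 1 (Length–retention frontier).** *Assume (A), and fix $t>1$ and $\varepsilon>0$. W.h.p.:*

*(a) Some update with $|\delta|\le(1+\varepsilon)L(t)$ answers every new fact correctly and has $\mathrm{Err}_{t+\varepsilon}(\delta)\le\varepsilon$.*

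*(b) Every update with $|\delta|\le(1-\varepsilon)L(t)$ that learns has $\mathrm{Err}_t(\delta)\ge\frac12-\varepsilon$.*

For power-law keys and $1<t\le\sqrt\alpha$, substitution gives
$$\frac{L(t)^2}{L_*^2}\ \longrightarrow\ \frac{t^2}{\alpha}\left(\frac{1-1/\alpha}{1-1/t^2}\right)^{\alpha-1}.$$
This equals $1$ at $t=\sqrt\alpha$, exceeds $1$ below it, and diverges as $t\downarrow1$. Learning is possible at length $(1+o(1))L_*$, but at that length it destroys at least half of the stored facts of each strength in $(1,\sqrt\alpha)$. Increasing $d$ does not help.

The proof (Appendices B–D) tracks the level of the strongest rival logit. An update that boosts the new answers adds cross-talk of some size $\beta$. This raises the rival level from $\ell\sigma$ to at least $\ell\sqrt{\sigma^2+\beta^2}$. New and stored facts must both clear the raised level, and obtaining a given boost with less cross-talk costs length.

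**A dose-response on overlap.** Let $\Sigma=\rho\operatorname{diag}(i^{-\alpha})+I/d$. The first part is shared between entities, and the second acts like a private identifier. If the shared part supplies a fraction $f$ of $d_1(\kappa_*)$, then
$$t_*^{-2}=1-f(1-1/\alpha)+o(1).$$
So $t_*$ rises from $1$ to $\sqrt\alpha$ as $\rho$ grows, matching the ordering from identifiers to name-like keys observed by Kaplan et al. Theorem 1 covers each fixed $f>0$, since its proof needs the lower bound in (A) only at $\kappa_*$.

> **Insight 1: Retention Costs Distance (§3).** When keys overlap, forgetting less requires moving the weights farther.

## 4 Weight-Space Regularization Cannot Prevent Forgetting

Let $\mathcal L(\delta)$ be the mean cross-entropy on the new facts. Call $\delta$ *$A$-short* if
$$|\delta|\le A|\delta'|\quad\text{whenever}\quad\mathcal L(\delta')\le\mathcal L(\delta).$$
Three standard methods return such updates.

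- A minimizer of $\mathcal L+\omega|\delta|^2$ is $1$-short, for every $\omega>0$.
- A minimizer under a positive definite quadratic penalty on $\delta$ with condition number $A^2$ is $A$-short. This includes elastic weight consolidation (Kirkpatrick et al., 2017) when the importance weights have bounded ratios.
- Every iterate of gradient descent on $\mathcal L$ from $\delta=0$ is $2$-short, if the step is at most the inverse smoothness constant. Up to that iterate, convexity makes the distance to any $\delta'$ of no larger loss nonincreasing, so $|\delta-\delta'|\le|\delta'|$.

**Theorem 2 (Weight-space methods forget).** *Assume (A) and fix $A\ge1$. There is a constant $t_A>1$ such that, for fixed $t>1$ and $\varepsilon>0$, w.h.p. every $A$-short update that learns has $\mathrm{Err}_t(\delta)\ge\frac12-\varepsilon$ in each of these cases:*

*(a) $t\le t_A$;*

*(b) $A=1$ and $t\le t_*-\varepsilon$;*

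*(c) $\mathcal L(\delta)\le e^{-C\ell\sigma}$, for a sufficiently large constant $C$ depending on $A$ and $t$.*

The statement holds simultaneously for all penalty strengths and stopping times, including those selected on held-out stored facts. By (b), no $\ell_2$ strength that permits learning protects facts below $t_*$. By (c), unregularized SFT run to convergence loses at least half of the stored facts of every fixed strength.

> **Insight 2: Tuning Does Not Close the Gap (§4).** A method whose update is nearly as short as its training loss allows must forget.

## 5 Self-Distillation Turns Overlap into Protection

Let $Q_j$ and $P_j$ be the softmax outputs on $k_j$ before and after the update. For fixed $0<\lambda\le1$, self-distillation at temperature one minimizes
$$\mathcal L_{\rm SD}(\delta)=\mathcal L(\delta)+\frac\lambda M\sum_j\mathrm{KL}(Q_j\|P_j).$$
Write $q=\min_{j,y}Q_{jy}$ and $\Delta=1+\log(1+1/(\lambda q))$. Let $V$ be the span of the new keys. Call $\delta$ *distilled* if its rows lie in $V$ and
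$$\mathcal L_{\rm SD}(\delta)-\min\mathcal L_{\rm SD}\le\frac{(\lambda q)^2}{128MK}.$$

For queries with second-moment matrix $\Gamma$, define the *coverage constant* $\chi$ as the least number with
$$x^\top\Gamma x\le\frac\chi M\sum_j\langle x,k_j\rangle^2\qquad\text{for all }x\in V.$$

**Theorem 3 (Learning without forgetting).**

*(a) Take any pretrained model and any linearly independent new keys, with $M/K$ facts per answer. Gradient descent on $\mathcal L_{\rm SD}$ from zero, with a constant step at most the inverse smoothness constant, is distilled from some finite time on. Every distilled update answers all new facts correctly. After a common vector is added to its rows, which changes no prediction,*
$$\delta_y^\top\Gamma\delta_y\le\frac{\chi\Delta^2}{K}\qquad\text{for every answer }y.$$

*(b) In the model of §2 under (B), w.h.p. $\chi=O(1)$ for $\Gamma=\Sigma$. The drift in (a) is then $O(\ell^2\sigma^2/K)$, and every distilled update has $\mathrm{Err}_t(\delta)=o(1)$ for each fixed $t>1$.*

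*(c) For power-law keys this order is optimal. W.h.p. every update that learns and has rows in $V$ satisfies $\frac1K\sum_y\delta_y^\top\Sigma\delta_y\ge c\,\ell^2\sigma^2/K$, for a constant $c>0$.*

Part (c) covers gradient descent from zero on any loss that depends only on the logits at the new keys. For power-law keys and $\sigma=O(\ell)$, the time in (a) is polynomial in $K$.

A hard label asks only that one logit exceed the others. The distillation optimum raises that logit and holds the other $K-1$ in place. Each row of $\delta$ therefore moves at $M/K$ keys and is pinned to zero at all the rest. When new keys resemble stored keys, these constraints cover the directions that stored facts use.

**Corollary 4.** *Under (A) and (B), for every constant $C$, w.h.p. every distilled update has $|\delta|\ge CL_*$.*

> **Insight 3: Each New Fact Anchors All Other Answers (§5).** The overlap that makes SFT harmful lets self-distillation protect stored facts without seeing them.

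## 6 Related Work

**Associative memories.** Outer-product storage goes back to Kohonen (1972) and models factual recall in Nichani et al. (2025). Barnfield et al. (2026) prove a sharp capacity threshold for isotropic embeddings, also predicted by Giorlandino et al. (2026). We borrow the reserve-and-repair device of Barnfield et al., and our Lemma 3 is, like their converse, a dual certificate. Their question is whether storage is possible, whereas ours is what a given update length permits. Palit et al. (2026) explain reversible forgetting caused by a common logit shift. Preconditioning an edit by the key covariance is familiar from Meng et al. (2022).

**Theory of regularization and distillation.** Li et al. (2023) prove a tradeoff for $\ell_2$-regularized continual linear regression. Wang et al. (2026) analyze regularization in factual acquisition and find that it slows forgetting without preventing it. Balasubramanian and Kasiviswanathan (2026) study forgetting in Gaussian mixtures. Uemura and Suzuki (2026) separate on-policy self-distillation from SFT on reasoning graphs, where hints make updates sparse. Our teacher receives no hints, and our frontier applies to all updates. Phuong and Lampert (2019) observed that soft labels act as linear equations on a linear student. Benjamin et al. (2019) showed empirically that parameter distance is a poor proxy for function distance.

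**Overfitting.** Random new answers act as label noise for the pretrained function. Our $t_*^2$ is the overfitting coefficient of ridgeless regression (Mallinar et al., 2022; Zhou et al., 2024), evaluated at the effective sample size $2M\log K/K$. The head–tail split in Appendix E follows Bartlett et al. (2020).

## 7 Conclusion

With overlapping keys, closeness to the pretrained weights and retention of pretrained facts are competing goals. We determined their exact tradeoff and showed that weight penalties and self-distillation resolve it differently. A testable prediction is that successful self-distillation ends farther from the pretrained weights than a weight-regularized run that just learns the same facts.

The results concern fixed keys, and the frontier assumes Gaussian keys and many answers. The constant $t_A$ is not sharp. We do not cover Adam, low-rank adaptation or weight decay toward zero. Theorem 3 requires accurate optimization at temperature one. That temperature was best in the sweep of Kaplan et al., but their default of $0.5$ is not covered.

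## References

- Balasubramanian and Kasiviswanathan (2026). A quantitative characterization of forgetting in post-training. arXiv:2603.12163.
- Barnfield, Kim, Nichani, Lee and Lu (2026). Sharp capacity thresholds in linear associative memory. arXiv:2605.05189.
- Bartlett, Long, Lugosi and Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
- Benjamin, Rolnick and Kording (2019). Measuring and regularizing networks in function space. *ICLR*.
- Gekhman et al. (2024). Does fine-tuning LLMs on new knowledge encourage hallucinations? *EMNLP*.
- Giorlandino, Goldt and Maillard (2026). Factual recall in linear associative memories. arXiv:2605.10795.
- Kaplan et al. (2026). Why fine-tuning encourages hallucinations and how to fix it. arXiv:2604.15574.
- Kirkpatrick et al. (2017). Overcoming catastrophic forgetting in neural networks. *PNAS*.
- Kohonen (1972). Correlation matrix memories. *IEEE Trans. Computers*.
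- Li and Hoiem (2017). Learning without forgetting. *IEEE TPAMI*.
- Li, Wu and Braverman (2023). Fixed design analysis of regularization-based continual learning. arXiv:2303.10263.
- Mallinar et al. (2022). Benign, tempered, or catastrophic: a taxonomy of overfitting. arXiv:2207.06569.
- Meng, Bau, Andonian and Belinkov (2022). Locating and editing factual associations in GPT. *NeurIPS*.
- Nichani, Lee and Bietti (2025). Understanding factual recall in transformers via associative memories. *ICLR*.
- Palit, Draye, Zucchet, Jin and Schölkopf (2026). When forgetting is not catastrophic. arXiv:2610.08718.
- Phuong and Lampert (2019). Towards understanding knowledge distillation. *ICML*.
- Uemura and Suzuki (2026). Learning without overwriting. arXiv:2610.05200.
- van de Ven, Soures and Kudithipudi (2024). Continual learning and catastrophic forgetting. arXiv:2403.05175.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
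- Wang et al. (2026). Towards understanding continual factual knowledge acquisition of language models. arXiv:2605.10640.
- Zhou, Simon, Vardi and Srebro (2024). An agnostic view on the cost of overfitting in (kernel) ridge regression. *ICLR*.

## Appendix A: Notation and Standard Estimates

**Notation.** Positive constants $c,C$ may change between lines and depend on fixed parameters, but not on $K$ or $\delta$. Error terms are uniform in $\delta$. Appendices B–D assume (A).

Call a deterministic sequence $\kappa$ *admissible* if $D\le d_1=O(D)$. Since $d\log d_1/d\log\kappa=-(1-d_2/d_1)$, condition (A) gives
$$(D/d_1)^{1/c_0}\le\kappa/\kappa_*\le(D/d_1)^{1+c_0}.\tag{1}$$
Put $p=\sqrt{d_2/D}$ and $r=\sqrt{\kappa(d_1-d_2)/D}$. For admissible $\kappa$ we have $\kappa\asymp\kappa_*$, $p\asymp\theta\asymp1$ and $r\asymp\sqrt{\kappa_*}$. Also
$$\sqrt\theta=\frac{pD}{d_1}\le p,\qquad\frac1{\sqrt\theta}=p+\frac{r^2}{\kappa p}.\tag{2}$$
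Each $\kappa_t$ is admissible, because $\theta\le D/d_1$.

Let $I_y=\{j:a_j=y\}$, and define
$$\bar z_y=n^{-1/2}\sum_{j\in I_y}z_j,\qquad u_y=F\bar z_y/\sqrt{d_2}.$$
For an update $\delta$, write $v_y=\Sigma^{1/2}\delta_y$ and $w_y=\sigma o_y+v_y$. Its logits on the new keys are $s_{jy}=\langle w_y,z_j\rangle$. Its boost, cross-talk, noise level and scale are
$$B=\frac1M\sum_j\langle v_{a_j},z_j\rangle,\quad\beta=\frac1K\sum_y\langle v_y,u_y\rangle,\quad\nu=\sqrt{\sigma^2+\beta^2},\quad S=\sigma+\sqrt{\kappa_*}\,|\delta|.$$
Its margins are $m_j=s_{ja_j}-\log\sum_{y\ne a_j}e^{s_{jy}}$, with mean $\bar m$. Thus $\mathcal L=\frac1M\sum_j\log(1+e^{-m_j})$. Finally, set
$$\|v_y\|_\kappa^2:=\|F^{-1/2}v_y\|^2=\|v_y\|^2+\kappa\|\delta_y\|^2.$$

Subtracting the mean row changes no prediction or loss and does not increase length. In lower bounds we may therefore assume that $\delta$ is *centered*, meaning $\sum_y\delta_y=0$.

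**Gaussian estimates.** We use scalar Gaussian and Chernoff bounds and the following standard facts (Vershynin, 2018). Here $H\succeq0$ is deterministic.

- **(G1)** Except with probability smaller than any fixed power of $1/K$, a standard Gaussian $g$ satisfies $|g^\top Hg-\operatorname{tr}H|\le C(\ell\sqrt{\operatorname{tr}H^2}+\ell^2\|H\|)$.
- **(G2)** For a standard Gaussian matrix $Z$ with $m$ rows, $\|ZHZ^\top-(\operatorname{tr}H)I\|\le C(\sqrt{m\operatorname{tr}H^2}+m\|H\|)$ with probability at least $1-2e^{-m}$. In particular, $\|ZH^{1/2}\|^2\le C(\operatorname{tr}H+m\|H\|)$.
- **(G3)** A standard Gaussian $m\times m'$ matrix with $m\ge4m'$ has least singular value at least $\sqrt m/4$, with probability at least $1-e^{-m/32}$.

The first is the Hanson–Wright inequality, and the second follows from that inequality by a net argument. All union bounds below involve polynomially many events.

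For admissible $\kappa$, these estimates show that w.h.p. the Gram matrix of the $2K$ vectors $o_y,u_y$ is entrywise within $K^{-c}$ of the identity. They also give
$$\|F^{1/2}o_y\|^2\le2d_1/d\le C\ell^2/K^2,\qquad|\langle o_y,z_j\rangle|\le C\ell.\tag{3}$$
For an angle $\phi$, let $e_y$ be the unit vector along $\cos\phi\,o_y+\sin\phi\,u_y$. Distinct $e_y$ then have inner products $O(K^{-c})$, uniformly in $\phi$.

**Counting rivals.** Fix $\eta\in(0,\frac12)$. Put $x=(1-\eta)\ell$ and $\pi=\Pr[N(0,1)\ge x]$, so that $\pi\ge K^{\eta-1}$ for large $K$. Fix nearly orthogonal $e_y$ as above and a set $G$ with $|G|\ge K^{1-\eta/2}$. For an independent standard Gaussian $g$,
$$N_G:=\frac{\#\{y\in G:\langle e_y,g\rangle\ge x\}}{\pi|G|}\quad\text{satisfies}\quad\mathbb E(N_G-1)^2\le K^{-c}.\tag{4}$$
To see this, differentiate the joint tail of two standard normals with respect to their correlation. The derivative is their density at $(x,x)$. For correlations $O(K^{-c})$, this is at most $Ce^{-x^2}\le C\ell^2\pi^2$. Hence the variance of $N_G$ is at most $(\pi|G|)^{-1}+C\ell^2K^{-c}$.

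## Appendix B: Constraints on Every Update

Fix an admissible $\kappa$, together with $t>1$ and $\varepsilon>0$.

### B.1 Boost requires cross-talk or length

**Lemma 1.** *W.h.p. every update satisfies $B/\ell\le p\beta+(1+o(1))\,r|\delta|$.*

*Proof.* We have $B=(K\sqrt n)^{-1}\sum_y\langle v_y,\bar z_y\rangle$. Split $\bar z_y=F\bar z_y+(I-F)\bar z_y$. The first part contributes $\ell p\beta$.

Since $\Sigma(I-F)^2=\kappa F(I-F)$, estimate (G1) gives
$$\|\Sigma^{1/2}(I-F)\bar z_y\|^2=(1+o(1))\,\kappa(d_1-d_2)$$
for all $y$. Cauchy–Schwarz now bounds the second part by $(1+o(1))\ell r|\delta|$. ∎

### B.2 Retention limits cross-talk

**Lemma 2.** *W.h.p. every centered update with $\mathrm{Err}_t(\delta)\le\frac12-\varepsilon$ satisfies $\max_y\|v_y\|\le C\ell S$ and $\nu\le t\sigma+o(S)$.*

*Proof.* **Bounding the rows.** Let $\varrho=\max_y\|v_y\|$. Then $\|v_y\|_\kappa^2\le\varrho^2+KS^2$, so (3) gives
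$$|\langle v_y,o_b\rangle|\le C\ell(\varrho+S)/\sqrt K\qquad\text{for all }y,b.\tag{5}$$
Choose an answer $b$ whose stored facts are recalled with probability at least $\frac12+\varepsilon$. Recall implies the event
$$E=\{\langle w_y-w_b,g\rangle\le T\text{ for all }y\},\qquad T=t\ell\sigma+K^{-c}(\varrho+S).$$
The standard normal density is less than one, so $\Pr[E]\ge\frac12+\varepsilon$ forces $\|w_y-w_b\|\le T/\varepsilon$ for every $y$. Centering gives $\varrho\le2T/\varepsilon+3\sigma$. Therefore $\varrho\le C\ell S$ and $T=t\ell\sigma+o(S)$.

Together with (5) and near-orthogonality, this yields, for every $\phi$,
$$\frac1K\sum_y\langle w_y,e_y\rangle=\sigma\cos\phi+\beta\sin\phi+o(S).\tag{6}$$

**Bounding the noise level.** Choose $\phi$ so that $\sigma\cos\phi+\beta\sin\phi=\nu$. The mean of the $e_y$ has norm at most $K^{-c}$. The numbers $X_y=\langle w_y-w_b,e_y\rangle$ thus have mean $\nu+o(S)$ and absolute value at most $C\ell S$. It follows that $G=\{y:X_y\ge\nu-\eta S\}$ has at least $c\eta K/\ell$ elements.

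Suppose that $x(\nu-\eta S)>T$. For $y\in G$, the variable $\langle w_y-w_b,g\rangle$ equals $X_y\langle e_y,g\rangle$ plus an independent centered Gaussian. Hence $\Pr[E\mid\langle e_y,g\rangle\ge x]\le\frac12$. Averaging over $G$ gives $\mathbb E[N_G\mathbf 1_E]\le\frac12$. By (4), $\Pr[E]\le\frac12+o(1)$, a contradiction.

Thus $(1-\eta)(\nu-\eta S)\le t\sigma+o(S)$. Let $\eta\downarrow0$. ∎

### B.3 New facts must clear the raised rival level

The update may depend on the new keys, so it can suppress a few rivals of each fact. We exhibit about $\pi K\ge K^\eta$ rivals per fact and show that their average cannot be suppressed.

**Lemma 3.** *W.h.p. every centered update with $\mathrm{Err}_t(\delta)\le\frac12-\varepsilon$ satisfies $\bar m\le B-\ell\nu+o(\ell S)$. If it also learns, then $B\ge\ell\nu-o(\ell S)$.*

*Proof.* Fix $\eta$ and a deterministic angle $\phi$. Call $(j,y)$ a *rival pair* if $y\ne a_j$ and $\langle e_y,z_j\rangle\ge x$. Put $m=\pi M\ge nK^\eta$. The rival pairs, and the concentration events below, do not depend on $\delta$. Lemma 2 gives
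$$\frac1K\sum_y\|v_y\|_\kappa^2\le C\ell^2S^2.\tag{7}$$

**Summing over rival pairs.** Fix $y$, and condition on $W_0$ and the keys in $I_y$. For $j\notin I_y$, let $\xi_j=\langle e_y,z_j\rangle$ and draw an independent standard normal $\xi'_j$. Define $z'_j$ by
$$z_j=(\xi_j-\xi'_j)e_y+z'_j.$$
The $z'_j$ are independent standard Gaussian vectors. They are also independent of $T_y=\{j\notin I_y:\xi_j\ge x\}$.

Let $\bar x=\mathbb E[\xi\mid\xi\ge x]\in[x,2\ell]$. W.h.p., for every $y$, we have $|T_y|=(1+O(K^{-c}))m$, all $|\xi_j-\xi'_j|$ are at most $C\ell$, and
$$\frac1m\sum_{T_y}(\xi_j-\xi'_j)=\bar x+O(K^{-c}),\qquad\Big|\frac1m\sum_{T_y}\langle o_y,z'_j\rangle\Big|\le K^{-c},$$
$$\Big\|\frac1m\sum_{T_y}F^{1/2}z'_j\Big\|^2\le\frac{4d_1}{m}\le K^{-c}.$$
Moreover $\sum_{T_y}\langle o_y,z'_j\rangle^2\le Cm$, and (G2) gives $\sum_{T_y}\langle v,z'_j\rangle^2\le Cm\|v\|_\kappa^2$ for all $v$.

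Substitute these bounds into
$$s_{jy}=(\xi_j-\xi'_j)\langle w_y,e_y\rangle+\sigma\langle o_y,z'_j\rangle+\langle v_y,z'_j\rangle$$
and average over $y$. By (6) and (7),
$$\frac1{Km}\sum_{\rm pairs}s_{jy}=\bar x(\sigma\cos\phi+\beta\sin\phi)+o(\ell S),\qquad\frac1{Km}\sum_{\rm pairs}s_{jy}^2\le C\ell^4S^2.\tag{8}$$

**Giving each fact equal weight.** Let $N_j$ be the number of rivals of $j$ divided by $\pi K$. The key $z_j$ is independent of $(e_y)_{y\ne a_j}$. So (4) and Markov's inequality give $\frac1M\sum_j(N_j-1)^2\le K^{-c}$ w.h.p.

If $N_j\ge\frac12$, let $\zeta_j$ be the mean of $s_{jy}$ over the rivals of $j$. Otherwise let $\zeta_j=s_{j,a_j+1}$, with answers indexed cyclically. In both cases $\zeta_j\le\max_{y\ne a_j}s_{jy}$.

By (3) and (G2), $\sum_{j\in I_y}s_{jy'}^2\le Cn\ell^2(\sigma^2+\|v_{y'}\|_\kappa^2)$ for all $y,y'$. Take $y'=y$ and $y'=y+1$, and use (7) and (8). This gives
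$$\frac1M\sum_j\big(s_{ja_j}^2+\zeta_j^2\big)\le C\ell^4S^2.\tag{9}$$

The mean of the $\zeta_j$ differs from the first average in (8) by at most $\frac2M\sum_j|N_j-1||\zeta_j|$, plus the contribution of pairs with $N_j<\frac12$. There are at most $K^{-c}\cdot Km$ such pairs. By Cauchy–Schwarz, (8) and (9), both errors are $o(S)$.

**Choosing the angle.** Apply the above on a finite grid of angles with spacing $\eta$. For each update, some grid angle has $\sigma\cos\phi+\beta\sin\phi\ge\nu\cos\eta$. Since $\nu=O(S)$ by Lemma 2, letting $\eta\downarrow0$ gives
$$\frac1M\sum_j\zeta_j\ge\ell\nu-o(\ell S).$$

The mean of $s_{ja_j}$ is $B+o(\sigma)$, because the new keys are independent of $W_0$. The first claim now follows from $m_j\le s_{ja_j}-\zeta_j$.

If $\delta$ learns, then $s_{ja_j}\ge\zeta_j$ outside a fraction $4/\ell^4$ of the facts. By (9) and Cauchy–Schwarz, those facts contribute $O(S)$ to the mean of $s_{ja_j}-\zeta_j$. The second claim follows. ∎

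## Appendix C: An Update That Attains the Constraints

**Lemma 4.** *Fix an admissible $\kappa$ and a deterministic $\beta_0$ with $0\le\beta_0=O(\sigma)$. Put $\nu_0=\sqrt{\sigma^2+\beta_0^2}$. W.h.p. there is an update with*
$$|\delta|\le\frac{\beta_0r}{\kappa p}+o(L_*),\qquad\min_jm_j\ge\ell\Big(\frac{\beta_0}{\sqrt\theta}-\nu_0\Big)-o(\ell\sigma).$$
*It has $\mathrm{Err}_t(\delta)=o(1)$ for every fixed $t>\limsup\nu_0/\sigma$.*

*Proof.* Work in the eigenbasis of $\Sigma$ and reserve every $\lceil\ell\rceil$-th coordinate. Write $F=F'+F''$, where $F''$ is the reserved part. The eigenvalues are ordered, so $\operatorname{tr}F''=d_1/\lceil\ell\rceil+O(1)$. Reserved coordinates contribute $O(\sigma\sqrt\ell)$ to each pretrained logit on a new key.

**The main update.** Set $v'_y=\beta_0F'\bar z_y/\sqrt{d_2}$. Since $\Sigma^{-1}F^2=F(I-F)/\kappa$, estimate (G1) bounds its length by $(1+o(1))\beta_0r/(\kappa p)$.

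Let $s'_{jy}$ be the resulting logits computed on unreserved coordinates only. Their whitened weight vectors have norm at most $(1+o(1))\nu_0$. Fix $\eta>0$, and call fact $j$ *bad* if
$$s'_{ja_j}<\frac{\ell\beta_0}{\sqrt\theta}-\eta\ell\nu_0\qquad\text{or}\qquad\log\sum_{y\ne a_j}e^{s'_{jy}}>(1+\eta)\ell\nu_0.$$

Let $Z_y$ have rows $z_j$ for $j\in I_y$. The boosts of these facts form the vector $\beta_0Z_yF'Z_y^\top\mathbf 1/\sqrt{nd_2}$. By (G2), it is within distance $C\beta_0\sqrt n$ of the constant vector with entries
$$\beta_0\operatorname{tr}F'/\sqrt{nd_2}=(1-o(1))\,\ell\beta_0/\sqrt\theta.$$
The pretrained logits add a vector of norm $O(\sigma\sqrt n)$. So $O(n/\ell^2)$ facts per answer are bad in the first sense.

For the second sense, condition on $W_0$ and all keys outside $I_{a_j}$. Put $\omega=\ell/\nu_0\le1$. We have $\log\sum_ye^{s_y}\le\omega^{-1}\log\sum_ye^{\omega s_y}$. Markov's inequality therefore bounds the probability by
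$$Ke^{(1+o(1))\ell^2/2}\,e^{-(1+\eta)\ell^2}=K^{-2\eta+o(1)}.$$
Within $I_{a_j}$ these events are conditionally independent. By Chernoff's bound, w.h.p. each answer has $O(n/\ell^2)$ bad facts in total.

Gaussian tails and (G1) also give $|s'_{jy}|\le C\ell\nu_0$ for all $j,y$. Every margin thus falls short of the target by at most $C_1\ell\nu_0$, for a constant $C_1$.

**The repair.** Add
$$v''_y=\frac{2C_1\ell\nu_0}{\operatorname{tr}F''}\sum_{j\in I_y\text{ bad}}F''z_j.$$
The bad set is independent of the reserved coordinates. Hence (G1) gives
$$\|v''_y\|_\kappa^2\le C\ell^2\nu_0^2\,\frac{n/\ell^2}{\operatorname{tr}F''}\le\frac{C\nu_0^2}{\ell}.$$
The same bound holds with any one summand removed. In particular, the repair has length $o(L_*)$.

A bad fact gains $(2+o(1))C_1\ell\nu_0$ from its own summand. The remaining change to any logit on a new key is conditionally Gaussian with variance $O(\nu_0^2/\ell)$, so it is uniformly $o(\ell\nu_0)$. All margins are now within $3\eta\ell\nu_0$ of the target or above it. Let $\eta\downarrow0$ slowly.

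**Retention.** The final rows satisfy $\|w_y\|\le(1+o(1))\nu_0$ and $\langle w_y,o_b\rangle=\sigma\mathbf 1[y=b]+o(\sigma)$. On a stored fact, with probability $1-o(1)$, the correct logit is $(t+o(1))\ell\sigma$ and every rival is at most $(1+o(1))\ell\nu_0$. ∎

## Appendix D: Derivations of the Frontier and the Weight-Space Bound

### D.1 Proof of Theorem 1

Take $\kappa=\kappa_t$ and $\beta_t=\sigma\sqrt{\theta/(1-\theta)}$. Then
$$\sqrt{\sigma^2+\beta_t^2}=\frac{\beta_t}{\sqrt\theta}=\sigma\min(t,t_*),\qquad L(t)=\frac{\beta_tr}{\kappa p}\asymp L_*.$$

**(a)** Apply Lemma 4 with $\beta_0=(1+\eta)\beta_t$. Here $\beta_0/\sqrt\theta-\nu_0\ge c\eta\sigma$, so all margins are positive. Also $\nu_0\le(1+\eta)t\sigma$. A sufficiently small $\eta$ gives the claim.

**(b)** Suppose that $\delta$ is centered and learns, with $|\delta|\le L(t)$ and $\mathrm{Err}_t(\delta)\le\frac12-\varepsilon$. Then $S=O(\sigma)$, and Lemmas 1 and 3 give
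$$r|\delta|\ge h(\beta)-o(\sigma),\qquad h(\beta):=\sqrt{\sigma^2+\beta^2}-p\beta.\tag{10}$$
The function $h$ is convex, and $h'(\beta_t)=\sqrt\theta-p\le0$ by (2).

If $t\ge t_*$, this derivative is zero. If $t<t_*$, Lemma 2 gives $\beta\le\beta_t+o(\sigma)$. In both cases $h(\beta)\ge h(\beta_t)-o(\sigma)$. By (2), $h(\beta_t)=rL(t)$. Therefore $|\delta|\ge(1-o(1))L(t)$. ∎

### D.2 Proof of Theorem 2

Suppose that $\delta$ is centered, $A$-short and learns, with $\mathrm{Err}_t(\delta)\le\frac12-\varepsilon$. We rule out each of the three cases. Jensen's inequality gives $\mathcal L(\delta)\ge\log(1+e^{-\bar m})$. Consequently,
$$\min_jm_j(\delta')\ge\bar m(\delta)\quad\Longrightarrow\quad|\delta|\le A|\delta'|.\tag{11}$$

**Bounding the length.** Apply Lemma 4 with $d_1=4D$, so that $\theta\le\frac14$, and with $\beta_0$ a large constant multiple of $\sigma$. By (3), pretrained logits on new keys are $O(\ell\sigma)$. We obtain $\delta^\circ$ of length $O(L_*)$ such that, for every $j$, the correct entry of $\delta^\circ k_j$ exceeds all others by $\ell\sigma$.

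For $\tau\ge0$, all margins of $\tau\delta^\circ$ are then at least $(\tau-C)\ell\sigma$. Lemma 3 gives $\bar m\le B+o(\ell S)$. Using $\tau\delta^\circ$ in (11) and absorbing the error term, we get
$$\sqrt{\kappa_*}\,|\delta|\le C_2(B_+/\ell+\sigma),\tag{12}$$
where $B_+=\max(B,0)$ and $C_2$ depends only on $A$, $\gamma$ and $c_0$.

By (1), $r^2\le\kappa_*(D/d_1)^{c_0}$. Choose $\kappa$ with $d_1=C_3D$, where $C_3$ is large enough that $r\le\sqrt{\kappa_*}/(4C_2)$. Lemma 1 and (12) give
$$B/\ell\le p\beta+\tfrac13(B_+/\ell+\sigma).\tag{13}$$
Lemma 2 gives $\beta\le t\sigma+o(S)$. Together with (12) and (13), this yields $B_+=O(\ell\sigma)$, $|\delta|=O(L_*)$ and $S=O(\sigma)$.

**Case (c).** We now have $\bar m\le C\ell\sigma$. Hence $\mathcal L(\delta)>e^{-C'\ell\sigma}$ for a constant $C'$, which rules out (c).

**Case (a).** Lemma 3 gives $B/\ell\ge\sigma-o(\sigma)$. Then (13) gives $p\beta\ge\sigma/3-o(\sigma)$. Since $p^2\le C_3$, Lemma 2 implies $t^2\ge1+1/(9C_3)-o(1)$. Taking $t_A^2=1+1/(10C_3)$ rules out (a).

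**Case (b).** Let $A=1$ and $t\le t_*-\varepsilon$. We construct a shorter update with better margins. Put $\beta_*=\sigma\sqrt{t_*^2-1}$. Let $h_*$ be the function in (10) at $\kappa_*$, whose minimum is at $\beta_*$. Inequality (10) at $\kappa_*$ shows that $|\delta|\ge(1-o(1))L_*$.

Consider $f(\kappa)=\beta_*r/(\kappa p)$. It satisfies $f(\kappa_*)=L_*$. On admissible $\kappa$ it is at least $c\sigma/\sqrt\kappa$, by (A). Its logarithmic derivative in $\log\kappa$ is bounded. Hence a deterministic grid $\kappa_*e^{-i\eta}$, $0\le i\le C/\eta$, contains a point with
$$f(\kappa)=|\delta|+O(\eta)L_*.$$
All grid points are admissible. Here and in the rest of the proof, constants do not depend on $\eta$.

Apply Lemmas 1–4 at every grid point, with $\beta_0=(1-C_4\eta)\beta_*$ for a large constant $C_4$. At the selected point, Lemma 4 supplies $\delta'$ with $|\delta'|<|\delta|$. By (2),
$$\min_jm_j(\delta')/\ell\ge p\beta_*+r|\delta|-t_*\sigma-O(\eta)\sigma.$$
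Lemmas 1 and 3 give
$$\bar m(\delta)/\ell\le p\beta+r|\delta|-\nu+o(\sigma).$$

By Lemma 2, $\beta\le\beta_*-\varepsilon\sigma/2$. Also $p(\kappa)\ge p(\kappa_*)$. The first right-hand side therefore exceeds the second by at least
$$h_*(\beta)-h_*(\beta_*)-O(\eta)\sigma\ \ge\ (c\varepsilon^2-O(\eta))\,\sigma.$$
For small $\eta$ this is positive, contradicting (11). ∎

## Appendix E: Derivations for Self-Distillation

### E.1 Proof of Theorem 3(a)

Let $\mathbf e_a$ denote a coordinate vector, and put $P_j^*=(\mathbf e_{a_j}+\lambda Q_j)/(1+\lambda)$. Then
$$\mathcal L_{\rm SD}=\frac{1+\lambda}{M}\sum_j\mathrm{KL}(P^*_j\|P_j)+\text{constant}.$$
We have $P_j=P_j^*$ exactly when, for some scalar $c_j$,
$$\delta k_j=\Delta_j\mathbf e_{a_j}+c_j\mathbf 1,\qquad\Delta_j=\log\Big(1+\frac1{\lambda Q_{ja_j}}\Big).\tag{14}$$
The keys are linearly independent, so (14) has a solution $\delta^*$ with rows in $V$ and all $c_j=0$.

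Gradient descent keeps its rows in $V$. The objective is smooth and convex, so its excess after $T$ steps of size $\tau$ is at most $\|\delta^*\|_{\rm Frob}^2/(2\tau T)$. All sufficiently late iterates are therefore distilled.

For a distilled update, Pinsker's inequality gives $\|P_j-P_j^*\|_1\le\lambda q/(8\sqrt K)$ for every $j$. Each entry of $P_j^*$ is at least $\lambda q/2$, and its correct entry exceeds every other by at least $\lambda q/2$. Thus all new facts are correct, and (14) holds up to an entrywise error of $K^{-1/2}$.

Adding a common vector from $V$ to the rows removes the $c_j$. Then
$$\Big(\sum_j\langle\delta_y,k_j\rangle^2\Big)^{1/2}\le\sqrt{M/K}\,\big(\max_j\Delta_j+1\big)\le\sqrt{M/K}\,\Delta.$$
The definition of $\chi$ finishes the proof. ∎

### E.2 Proof of Theorem 3(b)

Let $X=Z\Sigma^{1/2}$ have the new keys as rows. Put $\mu=\mu_{4M}$, $R=\sum_{i>4M}\mu_i$ and $U=M\mu+R$.

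By (G3), the first $4M$ coordinates contribute at least $(M\mu/4)I$ to $XX^\top$. By (G2), the others contribute at least $\max(0,R/2-CM\mu)I$. Hence $XX^\top\succeq cUI$, and
$$\|x\|^2\le C\|Xx\|^2/U\qquad\text{for }x\in V.$$

Split $x=x_1+x_2$ after coordinate $\lfloor M/4\rfloor$. By (B), the eigenvalues in the second block are at most $C\mu$ and sum to at most $CU$. Using (G2),
$$x_2^\top\Sigma x_2\le C\mu\|x\|^2\le C\|Xx\|^2/M,\qquad\|Xx_2\|^2\le CU\|x\|^2\le C\|Xx\|^2.$$
By (G3),
$$\tfrac M{16}\,x_1^\top\Sigma x_1\le\|Xx_1\|^2\le2\|Xx\|^2+2\|Xx_2\|^2\le C\|Xx\|^2.$$
Thus $\chi=O(1)$.

All pretrained logits on new keys are $O(\ell\sigma)$, and $\log K\le\ell\sigma$, so $\Delta=O(\ell\sigma)$. Part (a) gives $\max_y\|v_y\|\le C\ell\sigma/\sqrt K$. On a stored fact, with probability $1-o(1)$, every logit therefore changes by at most $C\ell^2\sigma/\sqrt K$. The pretrained gap to the strongest rival is at least $(t-1-o(1))\ell\sigma$, so the fact is retained. ∎

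For power-law keys and $\sigma=O(\ell)$, we have $q\ge K^{-C}$. The smoothness constant is $O(1)$, and $\|\delta^*\|^2_{\rm Frob}\le C\Delta^2/\mu$. This gives the polynomial running time stated in §5.

### E.3 Proof of Theorem 3(c)

Write $x\in V$ as $x=X^\top a$, so that $\Sigma^{1/2}x=\Sigma Z^\top a$. Applying (G3) to the first $4M$ coordinates gives $\|\Sigma^{1/2}x\|\ge\mu\sqrt M\|a\|/2$.

For power-law keys, $U\le CM\mu$. Split $Xx=Z\Sigma Z^\top a$ after coordinate $4M$ and apply (G2) to each part:
$$\|Xx\|\le C\sqrt M\,\|\Sigma^{1/2}x\|+CU\|a\|\le C\sqrt M\,\|\Sigma^{1/2}x\|.\tag{15}$$

By (4) with $\phi=0$, w.h.p. all but $o(M)$ new facts initially trail some rival by at least $\ell\sigma/2$. Learning such a fact requires $\|\delta k_j\|^2\ge\ell^2\sigma^2/8$. Hence $\sum_y\|X\delta_y\|^2\ge cM\ell^2\sigma^2$. Apply (15) to each row. ∎

### E.4 Proof of Corollary 4

Condition (A) keeps $t_*$ bounded away from $1$. For fixed $t\in(1,t_*)$, it gives $d_1/D\ge c_0/(1-t^{-2})$ at $\kappa_t$. By (1),
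$$L(t)^2\ge\frac{c_0\sigma^2D}{\kappa d_1}\ge c_0L_*^2\Big(\frac{c_0}{1-t^{-2}}\Big)^{c_0}.$$
Choose $t>1$ so that $L(t)\ge2CL_*$. By Theorem 3, every distilled update learns and has $\mathrm{Err}_t=o(1)$. Theorem 1(b) with $\varepsilon=\frac14$ then gives $|\delta|\ge CL_*$. ∎
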